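\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wtA}{\widetilde{A}}
\newcommand{\one}{\mathbf{1}}

\title{Inverse positivity and norm bounds for seven-diagonal\\ (near) Toeplitz matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounds of Kurmanbek, Erlangga and Amanbek for the inverses of two seven-diagonal matrices that come from a finite difference scheme for the clamped beam. A convexity argument shows that the inverses are entrywise positive. Each norm bound then follows, in a slightly stronger form, by applying the matrix to one quartic polynomial. No entry of the inverse has to be computed. Separately, we derive a compact non-recurrence formula for the entries.
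\end{abstract}

\noindent\textbf{Keywords.} seven-diagonal matrices, Toeplitz, positive inverse, upper bound of norm, exact inverse, clamped beam.

\section{Introduction}

Finite difference methods turn boundary-value problems into systems whose matrices are banded and Toeplitz, except for a few entries that carry the boundary conditions. The stability of such a method is measured by a norm of the inverse matrix. Procedures for inverting band Toeplitz matrices can be found in \cite{Trench,Dow}, and norms of the inverses of pentadiagonal matrices associated with $d^4/dx^4$ are obtained in \cite{HP,KEApenta}. Wider stencils make the entries of the inverse much harder to handle, and it then pays to estimate the norm without them.

We consider the $n\times n$ symmetric, centrosymmetric matrix
\begin{equation}\label{eq:A}
A=\begin{pmatrix}
56+12t&-39-t&12&-1&&\\
-39-t&56&-39&12&\ddots&\\
12&-39&\ddots&\ddots&\ddots&-1\\
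-1&12&\ddots&\ddots&-39&12\\
&\ddots&\ddots&-39&56&-39-t\\
&&-1&12&-39-t&56+12t
\end{pmatrix},\qquad n\ge7,\quad t\in\{0,1\},
\end{equation}
whose interior rows are $(-1,12,-39,56,-39,12,-1)$. For $t=0$ it is a Toeplitz matrix, denoted by $A_n$. For $t=1$ it is a near Toeplitz matrix with corner entries $68$ and $-40$, denoted by $\wtA_n$. The latter arises from the beam equation $u''''=f(x,u)$ with clamped ends. A bound on its inverse gives a convergence criterion for the fixed-point iteration that solves the discrete equations.

Kurmanbek, Erlangga and Amanbek \cite[Theorems 9 and 13]{KEA} gave the following bounds for $p\in\{1,2,\infty\}$:
\begin{align}
\|A_n^{-1}\|_p&\le\frac{(n+1)^2(n+3)^2}{2304}+\frac{(n+1)^2}{432}+\frac{n+4}{24},\label{eq:old0}\\
\|\wtA_n^{-1}\|_p&\le\frac{(n+1)^2\big((n+1)^2+14\big)}{2304}.\label{eq:old1}
\end{align}
They write each matrix as a rank-2 perturbation of a product of a pentadiagonal and a tridiagonal matrix, compute the inverse by the Sherman--Morrison formula, and estimate the resulting row sums term by term. The argument needs the entries of the inverse to be nonnegative. In the arXiv version of \cite{KEA}, to which all our comments and numbering refer, this is inferred from positive definiteness. That inference is not valid in general, as $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ shows.

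In this paper, we prove the positivity of the inverse directly and deduce both bounds from it in a few lines. The last two terms of \eqref{eq:old0} turn out to be unnecessary, and $14$ in \eqref{eq:old1} can be replaced by $8$. We also recover the other results of \cite{KEA}, namely positive definiteness and an explicit inverse. The proofs use only elementary linear algebra.

The ideas have well-known sources. Our positivity proof is a discrete version of an argument for $u''''\ge0$ in Ben-Artzi and Katriel \cite[Proposition 5.1]{BK}, with one extra step to pass through a tridiagonal factor. For related splittings into second-order operators, see Lauren\c{c}ot and Walker \cite{LW}. Positivity in the Toeplitz case also falls within Hartman's theory of disconjugate difference equations \cite{Hartman}, and pentadiagonal Toeplitz matrices with positive inverses were studied by Meek \cite{Meek}. Bounding a positive inverse by a comparison vector is a classical device; see Collatz \cite{Collatz}. The two quartics that we use are, up to a factor $24$, the row sums of the pentadiagonal inverses in \cite{HP,KEApenta}. No result from these papers is needed below.

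Section~\ref{sec:prelim} establishes positivity and a comparison lemma. The norm bounds for the Toeplitz and near Toeplitz cases follow in Sections~\ref{sec:toeplitz} and~\ref{sec:near}. Section~\ref{sec:inverse}, on which the bounds do not depend, gives the exact inverse. A numerical example and some conclusions make up Sections~\ref{sec:numer} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Put $N=n+1$. Inequalities between vectors or matrices are entrywise, and $\one$ is the vector of ones. For a sequence $v$ on $\mathbb Z$, let $(\delta^2v)_i=v_{i-1}-2v_i+v_{i+1}$ and $L=\delta^2(6-\delta^2)\delta^2$. Multiplying out gives the stencil of \eqref{eq:A}:
\[
(Lv)_i=-v_{i-3}+12v_{i-2}-39v_{i-1}+56v_i-39v_{i+1}+12v_{i+2}-v_{i+3}.
\]

Let $D$ be the $(n+2)\times n$ matrix that extends $u\in\mathbb R^n$ by zero and returns $w_k=(\delta^2u)_k$ for $k=0,\dots,N$. Then $(D^Ty)_i=(\delta^2y)_i$ for $i=1,\dots,n$. Summing twice from either end recovers $u$ from $w=Du$:
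\begin{equation}\label{eq:sum}
u_m=\sum_{k=0}^{m-1}(m-k)\,w_k=\sum_{k=m+1}^{N}(k-m)\,w_k,\qquad 1\le m\le n.
\end{equation}
Let $J$ be the matrix $\operatorname{tridiag}(-1,8,-1)$, indexed by $0,\dots,N$, with its corners changed to
\[
J_{0,0}=J_{N,N}=8(1+t),\qquad J_{0,1}=J_{1,0}=J_{N-1,N}=J_{N,N-1}=-(1+t).
\]
Its off-diagonal entries are nonpositive. Its row sums $\sigma_k$ are positive, being $7(1+t)$, $6-t$ or $6$.

\begin{lemma}\label{lem:factor}
$A=D^TJD$, and $A$ is positive definite.
\end{lemma}

\begin{proof}
For $t=0$, the matrices $D$, $J$, $D^T$ apply the three factors of $L$ in turn to the zero extension of $u$, so $D^TJD=A_n$. With $w=Du$ we have $w_0=u_1$ and $w_1=u_2-2u_1$. Hence the terms of $w^TJw$ that contain $t$ are
\[
t(8w_0^2-2w_0w_1)=t(12u_1^2-2u_1u_2)
\]
and their mirror image at the other end. These are exactly the terms of $u^TAu$ that contain $t$, so the two symmetric matrices agree. Finally, $J$ is positive definite by strict diagonal dominance, and $D$ is injective by \eqref{eq:sum}.
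\end{proof}

\begin{theorem}\label{thm:positive}
Every entry of $A^{-1}$ is positive.
\end{theorem}

\begin{proof}
Let $u$ be a column of $A^{-1}$, with $u_0=u_N=0$, and put $w=Du$ and $y=Jw$. Since $D^Ty=Au\ge0$, the sequence $y_0,\dots,y_N$ is convex.

Suppose that $u_i\le0$ for some $1\le i\le n$. Then the minimum of $u_0,\dots,u_N$ is attained at some $m\in\{1,\dots,n\}$. As the sequence is not constant, we can choose such an $m$ next to a strictly larger value. Thus $u_m\le0$ and $w_m>0$. By \eqref{eq:sum}, $w$ takes a nonpositive value on each side of $m$.

Let $a$ minimize $w$ on $\{0,\dots,m\}$, let $b$ minimize $w$ on $\{m,\dots,N\}$, and let $c$ maximize $w$ on $\{a,\dots,b\}$. Then $w_a,w_b\le0<w_m\le w_c$, so $a<m<b$ and $a<c<b$. In particular, $a$ and $b$ are local minima of $w$ on $\{0,\dots,N\}$, and $c$ is a local maximum. The identity
\[
y_k=\sigma_kw_k+\sum_{|l-k|=1}|J_{k,l}|\,(w_k-w_l)
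\]
now gives $y_a\le0$, $y_c>0$ and $y_b\le0$. This contradicts the convexity of $y$.
\end{proof}

The next lemma compares $A$ with $L$ near the boundary. For a sequence $v$ on $\mathbb Z$, we write $Av$ for the product of $A$ with $(v_1,\dots,v_n)^T$.

\begin{lemma}\label{lem:stencil}
Let $v_0=v_N=0$, $v_{-1}=tv_1$ and $v_{N+1}=tv_{N-1}$. Then $(Av)_i=(Lv)_i$ for $1<i<n$, and
\[
(Av)_1=(Lv)_1+v_{-2}-tv_2,\qquad (Av)_n=(Lv)_n+v_{N+2}-tv_{N-2}.
\]
\end{lemma}

\begin{proof}
Since $v_0=0$, the differences $(Av-Lv)_i$ for $i=1,2,3$ are, in this order,
\[
(v_{-2}-tv_2)-12(v_{-1}-tv_1),\qquad v_{-1}-tv_1,\qquad 0.
\]
The last three rows are symmetric to these, and the other rows of $A$ contain the whole stencil.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $q$ be a monic quartic polynomial such that
\[
q(N-x)=q(x),\qquad q(0)=0,\qquad q(-1)=t\,q(1),\qquad q(-2)\ge t\,q(2).
\]
Then $\|A^{-1}\|_p\le\frac1{144}\max_{1\le i\le n}q(i)$ for $p\in\{1,2,\infty\}$.
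\end{lemma}

\begin{proof}
Put $v_i=q(i)$. The fourth difference of $v$ is the constant $24$, so $(Lv)_i=6\cdot24=144$ for all $i$. Lemma~\ref{lem:stencil} gives $Av\ge144\cdot\one$. By Theorem~\ref{thm:positive} we may multiply by $A^{-1}$, which yields $(A^{-1}\one)_i\le q(i)/144$. As $A^{-1}$ is positive, its largest row sum is $\|A^{-1}\|_\infty$. As it is symmetric, $\|A^{-1}\|_2\le\|A^{-1}\|_1=\|A^{-1}\|_\infty$.
\end{proof}

\section{The Toeplitz case}\label{sec:toeplitz}

For $t=0$, the quartic has to vanish at $0$ and $-1$, and by symmetry at $N$ and $N+1$. This leads to the following bound, which implies \eqref{eq:old0}.

\begin{theorem}\label{thm:toeplitz}
For $p\in\{1,2,\infty\}$,
\[
\|A_n^{-1}\|_p\le\frac{(n+1)^2(n+3)^2}{2304}.
\]
\end{theorem}

\begin{proof}
Take $q(x)=x(N-x)\,(x+1)(N+1-x)$. Then $q(0)=q(-1)=0$ and $q(-2)=2(N+2)(N+3)>0$, so Lemma~\ref{lem:compare} applies. On $[0,N]$ we have $q(x)\le\frac{N^2}{4}\cdot\frac{(N+2)^2}{4}$, and $16\cdot144=2304$.
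\end{proof}

\section{The near Toeplitz case}\label{sec:near}

For $t=1$, the quartic has to take equal values at $-1$ and $1$. The resulting bound implies \eqref{eq:old1}.

\begin{theorem}\label{thm:near}
For $p\in\{1,2,\infty\}$,
\[
\|\wtA_n^{-1}\|_p\le\frac{(n+1)^2\big((n+1)^2+8\big)}{2304}.
\]
\end{theorem}

\begin{proof}
Take $q(x)=x(N-x)\big(x(N-x)+2\big)$. Then $q(0)=0$, $q(-1)=q(1)=N^2-1$, and
\[
q(-2)=4(N+1)(N+2)>4(N-1)(N-2)=q(2),
\]
so Lemma~\ref{lem:compare} applies. On $[0,N]$ we have $q(x)\le\frac{N^2}{4}\big(\frac{N^2}{4}+2\big)=\frac{N^2(N^2+8)}{16}$.
\end{proof}

\section{Exact inverse formula}\label{sec:inverse}

We now find the entries of $A^{-1}=[a^{-1}_{i,j}]$ in both cases at once. The method is the standard one of solving the difference equation and fitting the boundary conditions; compare \cite{Dow}. For $k\in\mathbb Z$, define
\[
\gamma_k=\frac{(4+\sqrt{15})^k-(4-\sqrt{15})^k}{2\sqrt{15}},\qquad
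\omega_k=\frac{k^3-\gamma_k}{36}.
\]
The sequence $\gamma$, which also appears in \cite{KEA}, satisfies $(6-\delta^2)\gamma=0$ and begins with $\gamma_0,\dots,\gamma_4=0,1,8,63,496$. Therefore
\begin{equation}\label{eq:omega}
L\omega=0,\qquad\omega_{-k}=-\omega_k,\qquad\omega_0=\omega_1=\omega_2=0,\qquad\omega_3=-1,\qquad\omega_4=-12.
\end{equation}
Define the vectors $\phi_k\in\mathbb R^3$ and the $3\times3$ matrix $M$ by
\[
\phi_k=\begin{pmatrix}\omega_k\\ \omega_{k+1}-t\omega_{k-1}\\ \omega_{k+2}-t\omega_{k-2}\end{pmatrix},\qquad
M=\begin{pmatrix}\phi_N^T\\ \phi_{N+1}^T-t\phi_{N-1}^T\\ \phi_{N+2}^T-t\phi_{N-2}^T\end{pmatrix}.
\]

\begin{theorem}\label{thm:inverse}
$M$ is nonsingular, and for $1\le i,j\le n$,
\[
a^{-1}_{i,j}=\omega_{\max(i-j,\,0)}-\phi_i^TM^{-1}\phi_{N-j}.
\]
\end{theorem}

\begin{proof}
Call a sequence $v$ \emph{left-clamped} if $v_0=0$, $v_{-1}=tv_1$ and $v_{-2}=tv_2$, and put
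\[
Rv=(v_N,\ v_{N+1}-tv_{N-1},\ v_{N+2}-tv_{N-2})^T.
\]
By Lemma~\ref{lem:stencil}, a left-clamped sequence with $Rv=0$ satisfies $(Av)_i=(Lv)_i$ for $1\le i\le n$.

From \eqref{eq:omega} we read off
\[
\phi_0=0,\quad\phi_1=(0,0,-1)^T,\quad\phi_2=(0,-1,-12)^T,\quad\phi_{-1}=t\phi_1,\quad\phi_{-2}=t\phi_2.
\]
So, for any $z\in\mathbb R^3$, the sequence $h_i=\phi_i^Tz$ is left-clamped, with $Lh=0$ and $Rh=Mz$. If $Mz=0$, then $Ah=0$, and hence $h_1=h_2=h_3=0$. The first entry of $\phi_3$ is $-1$, so $\phi_1,\phi_2,\phi_3$ are linearly independent and $z=0$. Thus $M$ is nonsingular.

Fix $j$ and put $g_i=\omega_{\max(i-j,0)}$. Then $g_i=0$ for $i\le j+2$, and $g_i=\omega_{i-j}$ for $i\ge j-2$. It follows that $g$ is left-clamped, $Rg=\phi_{N-j}$, $(Lg)_i=0$ for $i\ne j$, and $(Lg)_j=-\omega_3=1$. With $z=M^{-1}\phi_{N-j}$, the sequence $g-h$ is left-clamped and $R(g-h)=0$. Hence $A(g-h)$ is the $j$-th unit vector.
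\end{proof}

\section{Numerical example}\label{sec:numer}

For $n=7$, the row sums of the inverses are
\begin{align*}
A_7^{-1}\one&=\tfrac1{5854}\,(3678,\,8644,\,12589,\,14066,\,12589,\,8644,\,3678)^T,\\
\wtA_7^{-1}\one&=\tfrac1{1240}\,(453,\,1275,\,1973,\,2240,\,1973,\,1275,\,453)^T,
\end{align*}
as can be checked by multiplication. By Theorem~\ref{thm:positive}, the middle entries are the $\infty$-norms. Table~\ref{tab:norms} compares them with the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Case & $\|A^{-1}\|_\infty$ & Theorems~\ref{thm:toeplitz} and~\ref{thm:near} & Bounds \eqref{eq:old0} and \eqref{eq:old1}\\
\hline
Toeplitz & 2.403 & 2.778 & 3.384\\
Near Toeplitz & 1.806 & 2.000 & 2.167\\
\hline
\end{tabular}
\caption{Norms of the inverses and their upper bounds for $n=7$, rounded to three decimals.}
\label{tab:norms}
\end{table}

\section{Conclusions}\label{sec:conclusion}

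The norm bounds of \cite{KEA} follow, with smaller lower-order terms, from the decomposition $A=D^TJD$ and one quartic polynomial for each matrix. The positivity proof uses only that $J$ is symmetric and tridiagonal, with nonpositive off-diagonal entries and positive row sums. It therefore applies without change to the corner perturbations \eqref{eq:A} for every real $t$ with $-1<t<6$.

\end{document}
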